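\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Continued Fraction for Exponential Conditionals Distributions with Pairwise Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the bivariate exponential conditionals density is simulated by rejection from independent exponentials, the acceptance rate is Euler's integral $\int_0^\infty e^{-x}(1+\delta x)^{-1}dx$. We show that the classical structure of this integral persists for any number of variables with nonnegative pairwise interactions. The acceptance rate for adding one variable has a convergent branched continued fraction and is a mixture of the functions $(1+\delta t)^{-1}$. The same method shows that every quadratic polynomial with nonnegative coefficients in independent generalized gamma convolutions is a generalized gamma convolution. This fails for cubics. The fraction also gives a deterministic polynomial time approximation scheme for the normalizing constant, provided the degree of the interaction graph and the interaction strength are bounded by constants, which may be arbitrarily large.

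{\bf Keywords:} Acceptance rate; continued fraction; exponential conditionals; generalized gamma convolution; normalizing constant.
\end{abstract}

\section{Introduction}
The bivariate exponential conditionals (BEC) distribution of Arnold and Strauss (1988) is the smallest case of the auto-exponential model of Besag (1974). After scaling, the unnormalized density of this model is
\begin{equation}
f(x)=e^{-x_1-\cdots-x_n-\delta Q(x)},\quad Q(x)=\frac12\sum_{i,j}a_{ij}x_ix_j,\quad x\in(0,\infty)^n,
\label{dens}
\end{equation}
where $\delta>0$ and $A=(a_{ij})$ is symmetric, with nonnegative entries and zero diagonal. The interaction graph joins $i$ and $j$ when $a_{ij}>0$. The BEC density has $n=2$ and $a_{12}=1$.

Yu (2009) compares three rejection algorithms for the BEC density. Algorithm A, due to Arnold and Strauss, proposes independent exponentials. Algorithm C proposes one coordinate and then draws the other from its conditional distribution. Both have acceptance rate
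\begin{equation}
\int_0^\infty\frac{e^{-x}\,dx}{1+\delta x}
=\frac{1}{1+}\ \frac{\delta}{1+}\ \frac{\delta}{1+}\ \frac{2\delta}{1+}\ \frac{2\delta}{1+}\ \frac{3\delta}{1+}\ \cdots,
\label{euler}
\end{equation}
where the continued fraction is Euler's (see Wall, 1948). Both algorithms extend to (\ref{dens}). The first has rate $R(\delta)=\int f(x)dx$, which is also the normalizing constant. The second draws $(X_j)_{j\ne v}$ from the model with variable $v$ deleted, accepts with probability $(1+\delta\sum_ja_{vj}X_j)^{-1}$, and then draws $X_v$. Its rate is $r_v(\delta)=R(\delta)/R_{-v}(\delta)$, where $R_{-v}$ refers to the smaller model.

We ask how much of (\ref{euler}) survives for these rates. The left side of (\ref{euler}) appears to rely on $n=2$, since in general the law of $\sum_ja_{vj}X_j$ itself changes with $\delta$. Nevertheless, both sides extend to every $A$. The rate $r_v$ has an explicit branched continued fraction, and
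\begin{equation}
r_v(\delta)=\E\,\frac1{1+\delta T},\qquad
R(\delta)=\exp\Big\{-\int\log(1+\delta t)\,U(dt)\Big\}
\label{main}
\end{equation}
for a random variable $T\ge0$ and a finite measure $U$ that do not depend on $\delta$.

The second formula says that $Q$, evaluated at independent exponentials, is a generalized gamma convolution (GGC), and hence infinitely divisible. More generally, we prove that all quadratic polynomials with nonnegative coefficients map independent GGCs to GGCs. Bondesson (2015) proved this for the product of two variables, and Privault and Yang (2013) for $aX+bX^2$ with $X$ gamma. Closure under powers is the subject of recent preprints by Sj\"odin (2026) and Wang and Yin (2026). Sums, products and powers of independent arguments build expressions in which each variable occurs once, whereas here the terms may overlap in any pattern, as in $X_1X_2+X_2X_3+\cdots+X_nX_1$. Our result includes products and squares, though not other powers.

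The fraction also allows $R(\delta)$ to be approximated deterministically in polynomial time, for graphs of bounded degree and any fixed bound on the interactions. General schemes for spin systems, such as that of Li and Yang (2026), require the interactions to be sufficiently weak. Some restriction is needed in general: the hard-core model, a binary model with repulsive interactions, has no such scheme at certain parameter values unless NP $=$ RP (Sly, 2010).

Our method is closest to work on matchings. The recursion below resembles that of Heilmann and Lieb (1972), the tree of walks is adapted from Godsil (1981), and the error bound is modeled on Bayati et al.\ (2007). Changing variables in a tree recursion and truncating it at unequal depths are also known devices (Li, Lu and Yin, 2012). The new feature is that our walks may revisit a vertex, and each visit increases its weight.

Section 2 derives the fraction and bounds its truncation error. Section 3 proves (\ref{main}) and the closure property, and shows that the latter fails in degree three. Section 4 gives the algorithm.

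\section{A Branched Continued Fraction}
We embed (\ref{dens}) in a gamma family, and allow $a_{ii}\ge0$ unless stated otherwise. Let $D>0$ be an upper bound for the row sums of $A$, and put $\lambda=\delta D$. Write $e_v$ for the $v$th unit vector, $\one$ for the vector of ones, and $\xi,\xi_1,\xi_2,\ldots$ for independent standard exponentials.

For $\alpha\in[0,\infty)^n$, let $G_\alpha$ have independent coordinates $G_{\alpha,j}\sim{\rm gamma}(\alpha_j)$ of unit scale, where shape zero means the constant zero. Define
$$Z(\alpha)=\E\,e^{-\delta Q(G_\alpha)},\qquad p_v(\alpha)=\frac{Z(\alpha)}{Z(\alpha-e_v)}\quad(\alpha_v\ge1).$$
The form of the gamma density gives
\begin{equation}
\E\,[G_{\alpha,j}\,\phi(G_\alpha)]=\alpha_j\,\E\,\phi(G_{\alpha+e_j}),\quad\phi\ge0.
\label{bias}
\end{equation}
Thus $R=Z(\one)$, $r_v=p_v(\one)$, and the mean of $X_v$ under (\ref{dens}) is $p_v(\one+e_v)$. From now on $\alpha$ has positive coordinates.

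\begin{proposition}\label{prec}
If $\alpha_v\ge1$ then $0<p_v(\alpha)\le1$ and
\begin{equation}
p_v(\alpha)=\Big\{1+\delta\sum_ja_{vj}\,\alpha_j\,p_j(\alpha+e_j)\Big\}^{-1}.
\label{rec}
\end{equation}
\end{proposition}

{\it Proof.} We may write $G_\alpha=G_{\alpha-e_v}+\xi e_v$ with independent summands. Integration by parts gives $\phi(0)-\E\,\phi(\xi)=-\E\,\phi'(\xi)$ for smooth, bounded, nonincreasing $\phi$. Apply this conditionally to $\phi(t)=\exp\{-\delta Q(G_{\alpha-e_v}+te_v)\}$ to obtain
\begin{equation}
Z(\alpha-e_v)-Z(\alpha)=\delta\,\E\big[\partial_vQ(G_\alpha)\,e^{-\delta Q(G_\alpha)}\big].
\label{ibp}
\end{equation}
Since $\partial_vQ(x)=\sum_ja_{vj}x_j$, the right side equals $\delta\sum_ja_{vj}\alpha_jZ(\alpha+e_j)$ by (\ref{bias}). Now divide by $Z(\alpha)$. \qed

\medskip
For the BEC density, iterating (\ref{rec}) from $p_1(1,1)$ leads to $p_2(1,2)$, $p_1(2,2)$, $p_2(2,3),\ldots$, and produces the fraction (\ref{euler}). In general the iteration branches over all walks from $v$ along positive entries of $A$. Its coefficients are unbounded, so convergence needs an argument.

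Fix $v$ and $\alpha$ with $\alpha_v\ge1$. The {\it state} of a walk from $v$ is the pair $(j,\ell)$, where $j$ is its last vertex and $\ell_i$ counts its visits to $i$ after time zero. The exact value at this state is $p_j(\alpha+\ell)$. Given a finite set $L\subset\{0,1,\ldots\}^n$ containing $0$, define truncated values by $q(j,\ell)=1$ for $\ell\notin L$ and
\begin{equation}
q(j,\ell)=\Big\{1+\delta\sum_ia_{ji}(\alpha_i+\ell_i)\,q(i,\ell+e_i)\Big\}^{-1},\quad\ell\in L.
\label{trunc}
\end{equation}
Let $\partial L=\{\ell+e_i:\ell\in L,\ 1\le i\le n\}\setminus L$, and put
$$H(\ell)=\sum_{i=1}^n\ \sum_{m=0}^{\ell_i-1}\{1+\lambda(\alpha_i+m)\}^{-1/2}.$$

\begin{proposition}\label{perr}
For every such $v$, $\alpha$ and $L$,
$$|\log q(v,0)-\log p_v(\alpha)|\le2\max_{\ell\in\partial L}\,e^{-H(\ell)}\sqrt{\lambda\|\alpha+\ell\|_\infty}.$$
\end{proposition}

{\it Proof.} For $p\in(0,1]$ define $y(p)\ge0$ by $p=1/\cosh^2y(p)$. Consider a state $(j,\ell)$ with $\ell\in L$. If row $j$ of $A$ vanishes, its exact and truncated values are both one. Otherwise, for the indices $i$ with $a_{ji}>0$, set
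$$t_i=\alpha_i+\ell_i,\quad w_i=\delta a_{ji}t_i,\quad h_i=(1+\lambda t_i)^{-1/2}=H(\ell+e_i)-H(\ell).$$
In the new variable, both (\ref{rec}) and (\ref{trunc}) apply the map
$$F={\rm arcsinh}\sqrt S,\qquad S=\sum_iw_iu_i,\qquad u_i=1/\cosh^2y_i,$$
to the values $y_i$ at the successor states $(i,\ell+e_i)$. Its derivatives satisfy
$$\Big|\frac{\partial F}{\partial y_i}\Big|=\frac{w_iu_i\sqrt{1-u_i}}{\sqrt{S(1+S)}}.$$
Maximizing a quadratic in $u$ shows that $u(1-u)e^{2h}\le u+\sinh^2h$. Moreover $\tanh h_i\le h_i<1$, so $\sinh^2h_i\le h_i^2/(1-h_i^2)=1/(\lambda t_i)$. Therefore
$$\sum_iw_iu_i(1-u_i)e^{2h_i}\le S+\sum_i\frac{a_{ji}}D\le S+1,$$
and the Cauchy--Schwarz inequality yields $\sum_ie^{h_i}|\partial F/\partial y_i|\le1$. By the mean value theorem, changing each $y_i$ to $y_i'\ge0$ changes $F$ by at most $\max_ie^{-h_i}|y_i-y_i'|$.

It follows that the weighted error
$$e^{-H(\ell)}\,\big|y(q(j,\ell))-y(p_j(\alpha+\ell))\big|$$
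is at most the largest weighted error among the successors of $(j,\ell)$. Starting from $(v,0)$ and repeating this step, we reach $\partial L$ after finitely many steps. There $y(q(j,\ell))=0$, while (\ref{rec}) and ${\rm arcsinh}\sqrt S\le\sqrt S$ give $y(p_j(\alpha+\ell))\le\sqrt{\lambda\|\alpha+\ell\|_\infty}$. The claim follows because $|d\log p/dy|=2\tanh y\le2$. \qed

\medskip
Let $q_k$ denote $q(v,0)$ for $L=\{\ell:\sum_i\ell_i<k\}$, the fraction cut at depth $k$. On $\partial L$ we have $H(\ell)\ge k\{1+\lambda(\|\alpha\|_\infty+k)\}^{-1/2}$. Hence
\begin{equation}
q_k\to p_v(\alpha)\quad\text{as }k\to\infty,\quad\text{for every }\delta>0.
\label{conv}
\end{equation}
The recursion reverses inequalities and the exact values are at most one. So $q_k$ is a lower bound for odd $k$ and an upper bound for even $k$.

\section{Mixture Representations}
A GGC is a weak limit of finite sums of independent gamma variables with arbitrary shapes and scales. We use the following facts from Bondesson (1992, Chapter 3). The class is closed under weak limits and its members are infinitely divisible. A variable $W\ge0$ belongs to it if and only if
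\begin{equation}
\E\,e^{-\delta W}=\exp\Big\{-b\delta-\int\log(1+\delta t)\,U(dt)\Big\},\quad\delta>0,
\label{ggc}
\end{equation}
for some $b\ge0$ and some measure $U$ on $(0,\infty)$ with $\int\log(1+t)\,U(dt)<\infty$. (The usual Thorin measure is the image of $U$ under $t\mapsto1/t$.) When $b=0$, the total mass of $U$ is
\begin{equation}
|U|=\lim_{\delta\to\infty}\frac{-\log\E\,e^{-\delta W}}{\log\delta},
\label{mass}
\end{equation}
by dominated convergence if $|U|$ is finite and by Fatou's lemma otherwise.

Taking $\alpha=\one$ in the next result proves (\ref{main}).

\begin{proposition}\label{pmix}
{\rm(i)} If $\alpha_v\ge1$, there is a random variable $T$ with values in $[0,\infty)$ such that $p_v(\alpha)=\E(1+\delta T)^{-1}$ for all $\delta>0$.

{\rm(ii)} For every $\alpha$, the variable $Q(G_\alpha)$ satisfies {\rm(\ref{ggc})} with $b=0$ and $|U|\le\frac12\sum_v\alpha_v$.
\end{proposition}

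{\it Proof.} (i) Form the finite tree whose nodes are the walks from $v$ of length at most $k$. Join a walk with state $(j,\ell)$ to its extension by a vertex $m$ with an edge of weight $\sqrt{a_{jm}(\alpha_m+\ell_m)}$. The weighted adjacency matrix $B$ is real, symmetric and free of $\delta$. For a node $z$, let $B_z$ be the restriction of $B$ to $z$ and its descendants, and let $g_z$ be the $(z,z)$ entry of $(I-{\rm i}\sqrt\delta B_z)^{-1}$. Then $g_z=1$ at a leaf, and the Schur complement formula gives
$$g_z=\Big\{1+\delta\sum_{z'\text{ child of }z}B_{zz'}^2\,g_{z'}\Big\}^{-1}.$$
This is (\ref{trunc}), so the value at the root is $q_k$. By the spectral theorem, $q_k=\E(1-{\rm i}\sqrt\delta\Lambda_k)^{-1}$ for a real random variable $\Lambda_k$ whose law is free of $\delta$. Taking real parts gives $q_k=\E(1+\delta\Lambda_k^2)^{-1}$.

Along a subsequence, $\Lambda_k^2$ converges in law on the compact space $[0,\infty]$ to some $T$. By (\ref{conv}), $p_v(\alpha)=\E(1+\delta T)^{-1}$ for all $\delta>0$. Since $p_v(\alpha)\to1$ as $\delta\to0$, the variable $T$ is almost surely finite.

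(ii) Apply (\ref{ibp}) at $\alpha+e_v$, multiply by $\alpha_v$, and use (\ref{bias}):
$$\alpha_v\{Z(\alpha)-Z(\alpha+e_v)\}=\delta\,\E\big[G_{\alpha,v}\,\partial_vQ(G_\alpha)\,e^{-\delta Q(G_\alpha)}\big].$$
Because $\sum_vx_v\partial_vQ(x)=2Q(x)$, the right sides add up to $-2\delta\,dZ(\alpha)/d\delta$. Let $T_v$ be the variable that (i) provides for $p_v(\alpha+e_v)$. Then
\begin{align*}
-\frac d{d\delta}\log Z(\alpha)&=\frac1{2\delta}\sum_v\alpha_v\{1-p_v(\alpha+e_v)\}\\
&=\frac12\sum_v\alpha_v\,\E\,\frac{T_v}{1+\delta T_v}.
\end{align*}
Integrating from zero gives (\ref{ggc}) with $b=0$ and $U(dt)=\frac12\sum_v\alpha_v\Pr(T_v\in dt)$ on $(0,\infty)$. The integrability condition holds because $Z(\alpha)>0$ at $\delta=1$. \qed

\medskip
In particular, every mean $\E X_v$ under (\ref{dens}) is a completely monotone function of $\delta$. Even its monotonicity is not evident from the conditional distributions, since raising $\delta$ also shrinks the neighbors that hold $X_v$ down. Also, $R(\delta)$ extends analytically and without zeros to $\mathbb C\setminus(-\infty,0]$ for every graph.

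Since the shapes and the matrix are arbitrary, we may pass from gamma variables to the whole GGC class.

\begin{proposition}\label{pquad}
If $Y_1,\ldots,Y_m$ are independent GGCs and $P$ is a polynomial of degree at most two with nonnegative coefficients, then $P(Y_1,\ldots,Y_m)$ is a GGC.
\end{proposition}

{\it Proof.} The constant $Y_0=1$ is a GGC, so by adjoining it we may assume that $P$ is homogeneous of degree two. Suppose first that each $Y_i$ is a finite sum of independent gamma variables. Expanding $P$ gives a quadratic form with nonnegative coefficients in independent gamma variables of unit scale, and Proposition \ref{pmix}(ii) applies. In general, approximate the $Y_i$ in law by mutually independent sums of this kind. The continuous mapping theorem and closure under weak limits complete the proof. \qed

\medskip
We return to (\ref{dens}). Yu (2009) notes that the rate (\ref{euler}) tends to zero as $\delta\to\infty$. For a general graph the speed is set by $|U|$, which can be identified. Let $\nu$ be the fractional matching number of the interaction graph. This is the maximum of $\sum_ew_e$ over nonnegative edge weights whose sum at each vertex is at most one. Let $\kappa_1$ and $\kappa_2$ be the mean and variance of $Q(\xi_1,\ldots,\xi_n)$.

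\begin{proposition}
If $A\ne0$ has zero diagonal, then the measure $U$ in {\rm(\ref{main})} has mass $\nu$, and for all $\delta>0$,
$$(1+\delta\kappa_1/\nu)^{-\nu}\le R(\delta)\le(1+\delta\kappa_2/\kappa_1)^{-\kappa_1^2/\kappa_2}.$$
\end{proposition}

{\it Proof.} By linear programming duality there are $c_i\ge0$ with $\sum_ic_i=\nu$ and $c_i+c_j\ge1$ on every edge. For $\delta\ge1$, the event that $\xi_i\le\delta^{-c_i}$ for all $i$ has probability at least $2^{-n}\delta^{-\nu}$, and on it $\delta Q\le\kappa_1$. Thus $R(\delta)\ge2^{-n}e^{-\kappa_1}\delta^{-\nu}$.

Conversely, take optimal edge weights $w_{ij}$ and $0<\rho<1$. Since $e^{-z}\le z^{-w}$ for $z>0$ and $0\le w\le1$,
$$R(\delta)\le\prod_{{\rm edges}\ ij}(\delta a_{ij})^{-\rho w_{ij}}\prod_i\Gamma\Big(1-\rho\sum_jw_{ij}\Big)=O(\delta^{-\rho\nu}).$$
Letting $\rho\to1$, we get $|U|=\nu$ from (\ref{mass}).

Differentiating $\log R$ and letting $\delta\to0$ gives $\kappa_1=\int t\,U(dt)$ and $\kappa_2=\int t^2\,U(dt)$. The lower bound is Jensen's inequality for the concave function $\log(1+\delta t)$ under $U/\nu$. The upper bound is Jensen's inequality for the convex function $t^{-1}\log(1+\delta t)=\int_0^\delta(1+ut)^{-1}du$ under $t\,U(dt)/\kappa_1$. \qed

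\medskip
The conditionals of (\ref{dens}) remain exponential if $Q$ is replaced by a nonnegative combination of products of three distinct variables. However, the representation of $R$ in (\ref{main}) can then fail, and so Proposition \ref{pquad} does not extend to degree three.

\begin{proposition}
The variable $W=\xi_1+\xi_2+\xi_3+\xi_1\xi_2\xi_3$ is not a GGC. There is also a nonnegative combination of products of three distinct $\xi_i$ that is not a GGC.
\end{proposition}

{\it Proof.} Rescaling each coordinate by $1+\delta$ shows that, as $\delta\to\infty$,
$$\E\,e^{-\delta W}=(1+\delta)^{-3}\,\E\exp\Big\{-\frac{\delta\,\xi_1\xi_2\xi_3}{(1+\delta)^3}\Big\}=(1+\delta)^{-3}\{1+O(\delta^{-2})\}.$$
Suppose (\ref{ggc}) holds. Then $b=0$, and $|U|=3$ by (\ref{mass}). With $\eta=1/\delta$ we obtain
$$\int\log(\eta+t)\,U(dt)=3\eta+O(\eta^2).$$
Monotone convergence as $\eta\to0$ gives $\int\log t\,U(dt)=0$. Subtract this, divide by $\eta$, and use monotone convergence again to get $\int t^{-1}U(dt)=3$. Hence
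$$\int(t^{-1}-1+\log t)\,U(dt)=0.$$
The integrand is positive except at $t=1$, so $W\sim{\rm gamma}(3)$. This contradicts $\E W=4$.

For the second claim, let $M_k$ and $M_k'$ be the averages of two further disjoint groups of $k$ exponentials. The cubic form $(\xi_1+\xi_2+\xi_3)M_kM_k'+\xi_1\xi_2\xi_3$ converges in law to $W$. By closure under weak limits, it is not a GGC once $k$ is large. \qed

\section{A Deterministic Algorithm}
The normalizing constant of (\ref{dens}) is a product of rates $r_v$, obtained by adding the variables one at a time. For fixed $\lambda$, our bound for $q_k$ calls for a depth of order $\log^2(n/\varepsilon)$ to reach error $\varepsilon/n$ in each factor. The number of walks of that length is in general superpolynomial.

Two observations reduce the work. Walks with the same state need only one evaluation. Also, a walk that visits many different vertices can be stopped early, because $H$ grows fastest on first visits. This leads to the following procedure for a tolerance $0<\varepsilon<1$.

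\medskip
\noindent
{\bf Algorithm D.}
\begin{description}
\item[Step 0.] Put $s=\sqrt{1+\delta D}$, $K=\lceil2s\log(3s^2n/\varepsilon)\rceil$ and $\hat R=1$.
\item[Step 1.] For $v=2,\ldots,n$, restrict $A$ to the indices $1,\ldots,v$. Evaluate $q(v,0)$ recursively from (\ref{trunc}), with $\alpha=\one$ and
$$L=\Big\{\ell:\ \sum_i\lfloor\sqrt{\ell_i}\rfloor<K\Big\},$$
storing each $q(j,\ell)$ for reuse. Multiply $\hat R$ by $q(v,0)$.
\item[Step 2.] Output $\hat R$.
\end{description}

\begin{proposition}\label{palg}
If the interaction graph of {\rm(\ref{dens})} has maximum degree $\Delta\ge1$, then $|\log\hat R-\log R(\delta)|\le\varepsilon$, and Algorithm D uses at most
$$(3s^2n/\varepsilon)^{Cs\log(2\Delta)}$$
operations, where $C$ is an absolute constant. This is polynomial in $n$ and $1/\varepsilon$ when $\Delta$ and $\delta D$ are bounded.
\end{proposition}

{\it Proof.} Fix $v$ and let $\ell\in\partial L$. Then $\ell_i\le K^2$ for all $i$, and
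$$H(\ell)\ge\sum_i\frac{\ell_i}{\sqrt{1+\lambda\ell_i}}\ge\frac1s\sum_i\sqrt{\ell_i}\ge\frac Ks.$$
By Proposition \ref{perr} and the inequality $u\le e^{u/2}$, the logarithmic error in one factor is at most
$$2\sqrt{\lambda(1+K^2)}\,e^{-K/s}\le3sKe^{-K/s}\le3s^2e^{-K/(2s)}\le\varepsilon/n.$$
The exact factors multiply to $R(\delta)$, which proves the first claim.

Next we count the states $(j,\ell)$ with $\ell\in L$. The set $V$ consisting of $v$ and the support of $\ell$ is connected, contains $j$, and has at most $K$ vertices. A connected set of $m$ vertices containing $v$ is the range of a walk from $v$ of length $2(m-1)$ around a spanning tree. So there are at most $K\Delta^{2K}$ choices of $V$. Given $V$, the number of choices of $\ell$ is at most
$$2^K\Big(\sum_{m\ge0}2^{-\lfloor\sqrt m\rfloor}\Big)^{K}=2^K\Big(\sum_{r\ge0}(2r+1)2^{-r}\Big)^K=12^K.$$
Thus there are at most $K^2(12\Delta^2)^K$ such states for each $v$. Each needs $O(\Delta)$ arithmetic operations and table look-ups, with keys consisting of $O(K)$ integers. Substituting the value of $K$ gives the bound. \qed

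\medskip
Exact arithmetic is not needed. The map (\ref{trunc}) does not increase the largest error in $\log q$, and the recursion has depth at most $K^2$. Rounding each stored value to $O(\log(nK/\varepsilon))$ significant bits therefore adds at most $\varepsilon$ to the total error.

Table 1 illustrates the alternating bounds on three small graphs. The first row brackets the BEC value $0.596$ reported by Yu (2009).

\begin{table}[ht]
\caption{Convergents $q_k$ of $r_v(1)$ for unit edge weights. Odd $k$ gives a lower bound and even $k$ an upper bound.}
\begin{center}
\begin{tabular}{l|cccccc}
\hline
 & \multicolumn{6}{c}{$k$}\\
Graph and vertex $v$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
One edge (BEC) & .500 & .667 & .571 & .615 & .588 & .603\\
Three-vertex path, middle & .333 & .500 & .385 & .429 & .397 & .412\\
Triangle & .333 & .600 & .429 & .521 & .460 & .497\\
\hline
\end{tabular}
\end{center}
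\end{table}

The exponent in Proposition \ref{palg} grows like $\sqrt{\delta D}$. Hence, unlike the representations of Section 3, the polynomial bound is not uniform in $\delta$, and it is mainly of theoretical interest when the interactions are strong. For a small model it is simpler to increase $k$ until $q_k$ and $q_{k+1}$ agree to the required accuracy, since the true rate always lies between them.

\end{document}
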